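# The Optimal Rate for Testing Categorical Predictors in the Additive Model with Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive models are expected to be no harder than models with a single nonparametric component. We determine, up to logarithmic factors, the smallest effect of discrete or categorical predictors that can be detected after adjusting for two or more such components. The result holds for every Hölder smoothness of the components and of the unknown design. Below the root-$n$ regime, the single-component rate is attainable if and only if the smoothness of the covariate density reaches an explicit threshold. Under that threshold, Stone's dimensionality reduction principle fails by a power of $n$, and the minimax exponent passes through infinitely many regimes. The optimal test uses backfitting at many resolutions, including resolutions with far more bins than observations. The lower bound hides a moving average sequence alternately in two covariates. The same rate is minimax for estimating the effect.

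## 1 Introduction

The nonparametric analysis of covariance models a random sample by

$$
Y_i=\theta^Tb(X_i)+\sum_{q=1}^Q m_q(Z_{qi})+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$

where $b(X)$ codes the levels of some categorical predictors and the $m_q$ are unknown functions of continuous covariates. Stone (1985, 1986) proved that an additive function can be estimated as fast as a single component, which he called the dimensionality reduction principle. The standard estimators are backfitting (Buja et al., 1989) and smooth backfitting (Mammen et al., 1999). Horowitz et al. (2006) and Wahl (2014) gave conditions under which one component can be estimated as if the others were known.

Fan and Jiang (2005) developed generalized likelihood ratio tests for additive components. Mandal (2019) adapted them to categorical predictors and reported detection at the rate $n^{-1/2}$. His conditions include differentiable components, Lipschitz pairwise covariate densities, and $E[m_q(Z_q)\mid X_p]=0$, which excludes confounding by the covariates. Root-$n$ estimation of $\theta$ under sufficient smoothness is treated by Donald and Newey (1994), Opsomer and Ruppert (1999) and Yu et al. (2011). These results do not say what an optimal test achieves in general, or how much smoothness of the design it needs.

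More is known for one nuisance function. Suppose it has smoothness $s$ in dimension $d$, and the assignment probabilities have smoothness $\beta$. When $s+\beta<d/2$, the benchmark rate is $n^{-2(s+\beta)/(2s+2\beta+d)}$ (Robins et al., 2008, 2009). For $s,\beta\le1$ it is attained by comparing close pairs of observations, with no smoothness of the covariate density.

Rough designs have recently been studied for variance estimation (Aronow and Lopatto, 2026; Dobriban et al., 2026) and for conditional treatment effects (Hou and Li, 2026). The last paper names intermediate design smoothness as an open direction. These works do not concern additive nuisance functions. Ferrere et al. (2026) consider unknown dependent designs in additive regression, but for function estimation.

In this paper we find the minimax exponent in (1.1) for all $Q\ge2$ and all smoothness indices. For example, let the assignment probabilities be arbitrary apart from overlap, and let the covariate density have smoothness $\gamma<s$. Then the optimal rate is $n^{-\kappa}$ up to logarithms, where

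$$
\kappa=\min_{J=0,1,2,\dots}\ \frac{J+1}{2+(d/\gamma)\{1-(1-\gamma/s)^J\}}. \tag{1.2}
$$

The term $J=0$ is the parametric rate and $J=1$ is the single-component rate. To our knowledge the remaining rates are new, as both upper and lower bounds.

Several tools come from earlier work. Truncated higher-order corrections with more basis functions than observations are due to Robins et al. (2008, 2017), and related path statistics appear in Kong and Valiant (2018). Shen et al. (2020) and Aronow and Lopatto (2026) compare mixtures over clusters of nearby observations, and the latter also use bumps whose squares sum to one. The new ingredients here are the rule for selecting resolutions and the moving average construction that matches it.

Section 2 describes the model and Section 3 defines the exponent. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their scope. Appendix A lists the conditions, Appendix B constructs the estimator, and Appendix C contains the proofs.

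## 2 The Nonparametric Additive Model

Let $X=(X_1,\dots,X_P)$, where $X_p$ has $k_p\ge2$ levels, and let $\mathcal X$ be the finite set of level combinations. The vector $b(X)\in\{0,1\}^K$, with $K=\sum_p(k_p-1)$, contains the indicators of all levels other than the first level of each predictor. Each covariate $Z_q$ lies in $[0,1]^d$, so $d=1$ is the usual additive model. The intercept is included in $m_1$. The numbers $P,Q,k_p,d$ are fixed.

Write $f(x,z)$ for the density of $(X,Z)$ and $f(z)=\sum_xf(x,z)$. We assume that

$$
m_q\in C^s,\qquad f(x,\cdot)\in C^\beta,\qquad f(\cdot)\in C^\gamma,
$$

where $s,\gamma>0$ and $0\le\beta\le\gamma$. The inequality $\beta\le\gamma$ loses nothing, since $f(\cdot)$ is a sum of the $f(x,\cdot)$. The case $\beta=0$ allows arbitrary measurable assignment probabilities bounded away from zero. Appendix A gives the precise class $\mathcal P$ of distributions.

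For a proper linear subspace $\Theta_0\subset\mathbb R^K$, we test

$$
H_0:\theta\in\Theta_0\qquad\text{against}\qquad H_1(\delta):\operatorname{dist}(\theta,\Theta_0)>\delta .
$$

This covers both problems of Mandal (2019). The model utility test has $\Theta_0=\{0\}$. In the goodness-of-fit test, $\Theta_0$ consists of the effects that are polynomials of prescribed degrees in the predictors.

## 3 The Minimax Exponent

For integers $r\ge1$ and $t\ge0$, put

$$
\lambda=(1-\gamma/s)_+,\qquad \omega_r=s+\beta+(r-1)\gamma,\qquad \Lambda_{r,t}=r+\sum_{i=1}^t\lambda^i,
$$

and define

$$
\kappa_{r,t}=\frac{r+t+1}{2+d\Lambda_{r,t}/\omega_r},\qquad
\kappa=\min\Big\{\frac12,\ \min_{r,t}\kappa_{r,t}\Big\}. \tag{3.1}
$$

The minimum is attained because $\Lambda_{r,t}/\omega_r$ is bounded.

The formula has an informal explanation. Adjusting for one covariate creates an imbalance in a dependent covariate, which must be adjusted in turn. Suppose the $j$th adjustment uses $n^{x_j}$ bins, with $x_1\ge x_2\ge\cdots\ge x_J>1$. It matters at accuracy $n^{-\kappa}$ as long as

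$$
sx_j+\gamma(x_1+\dots+x_{j-1})+\beta x_1\le\kappa d. \tag{3.2}
$$

Only about $n\prod_jn^{1-x_j}$ chains of neighbouring observations carry information on all $J$ adjustments, and at least $n^{2\kappa}$ are needed. In the hardest chain, $x_j$ is constant for $r$ steps and then decreases geometrically for $t$ steps.

## 4 The Multiresolution Backfitting Test

Appendix B constructs an additive function $\hat u^+(z)$ from part of the sample. The residual $\hat w=b(X)-\hat u^+(Z)$ serves as an instrument. With $\mathbb P_*$ denoting the average over a separate part of the sample, let

$$
\hat\theta=\big(\mathbb P_*[\hat w\,b(X)^T]\big)^{-1}\mathbb P_*[\hat wY],
$$

and let $\hat\theta=0$ if the matrix is singular. The test rejects $H_0$ when

$$
\operatorname{dist}(\hat\theta,\Theta_0)>\delta_n:=n^{-\kappa}(\log n)^{N+1},
$$

where $N$ is the constant defined in Appendix B.

### 4.1 Level and Consistency

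**Theorem 1.** *Under (C1)–(C4),*
$$\sup_{\mathcal P}\Pr(|\hat\theta-\theta|>\delta_n)\to0 .$$
*Consequently, the level of the test tends to zero and its power against $H_1(2\delta_n)$ tends to one, uniformly over $\mathcal P$.*

### 4.2 Power Function

No other test improves on this by more than a logarithmic factor.

**Theorem 2.** *Let $Q\ge2$. There is a constant $C$ such that, with $\delta_n'=n^{-\kappa}(\log n)^{-C}$, every sequence of tests $\phi_n$ satisfies*

$$
\liminf_{n\to\infty}\Big\{\sup_{\mathcal P\cap H_0}E\phi_n+\sup_{\mathcal P\cap H_1(\delta_n')}E(1-\phi_n)\Big\}\ge1 .
$$

*This remains true if the errors are known to be standard normal and independent of $(X,Z)$.*

An estimator yields a test, so $n^{-\kappa}$ is also the minimax rate in probability for estimating $\theta$, up to logarithms.

### 4.3 The Dimensionality Reduction Principle

**Corollary 1.** *Put $\omega=s+\beta$. Then $\kappa=1/2$ if and only if $\omega\ge d/2$. If $\omega<d/2$, then $\kappa\le2\omega/(2\omega+d)$, with equality if and only if*

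$$
\gamma\ge\gamma^*:=(d-2\omega)\max\Big\{\frac{s}{2d},\ \frac{\omega}{3d+2\omega}\Big\}.
$$

*If also $s,\beta\le1$ and $\gamma<\gamma^*$, every test is polynomially slower than an oracle that knows $m_2,\dots,m_Q$.*

The largest value of $\gamma^*$ is $d/16$, reached at $s=d/4$, $\beta=0$. For scalar covariates, a $1/16$-Hölder covariate density therefore always gives the single-component exponent, and $1/16$ cannot be lowered.

**Corollary 2.** *If $\beta=0$ and $\gamma<s$, then $\kappa$ is given by (1.2). For fixed $s<d/2$ and $0\le\beta\le\gamma\to0$, we have $\kappa\to s/d$, and every minimizing $r+t$ in (3.1) tends to infinity. Thus there are infinitely many regimes.*

## 5 Numerical Illustration

The table evaluates (1.2) at $s/d=1/4$. This covers $1/4$-Hölder functions of scalar covariates and Lipschitz functions of four-dimensional covariates. In both cases the oracle exponent is $1/3$ for every $\gamma$.

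| $\gamma/d$ | $1/16$ | $1/32$ | $1/64$ | $1/256$ | $\to0$ |
|---|---|---|---|---|---|
| Smallest minimizing $J$ | 1 | 2 | 3 | 7 | $\to\infty$ |
| $\kappa$ | 0.3333 | 0.3158 | 0.3015 | 0.2785 | $\to0.25$ |

## 6 Discussion

For inference on categorical predictors, a second additive component can cost a power of $n$. Further components leave the exponent unchanged. The loss occurs even though the design density is bounded above and below, so it is not caused by near collinearity.

The theorems determine the power of $n$ but not the power of $\log n$. The test uses the smoothness indices and a conservative critical value, and no limiting null distribution is claimed. Its purpose is to establish what is attainable. A practical calibration below the root-$n$ regime remains to be found.

## Appendix A: Regularity Conditions

For $\alpha>0$, the $C^\alpha$ norm is the largest of the sup norms of the derivatives up to order $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of the derivatives of that order. The space $C^0$ consists of bounded measurable functions with the sup norm. Fix $L\ge4|\mathcal X|$. The class $\mathcal P$ consists of the laws (1.1) satisfying:

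- **(C1)** $f(x,z)\ge1/L$ on $\mathcal X\times[0,1]^{Qd}$, and $\|f(x,\cdot)\|_{C^\beta}\le L$ for every $x$.
- **(C2)** $\|f(\cdot)\|_{C^\gamma}\le L$.
- **(C3)** $\|m_q\|_{C^s}\le L$ for every $q$.
- **(C4)** $E(\epsilon\mid X,Z)=0$ and $E(\epsilon^2\mid X,Z)\le L$.

Below, $c$ and $C$ are positive constants that depend only on $\mathcal P$ and $\Theta_0$ and may change between occurrences. The sample size is taken sufficiently large.

## References

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170

Buja A, Hastie T, Tibshirani R (1989) Linear smoothers and additive models. Ann Statist 17:453–555

Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783

Donald SG, Newey WK (1994) Series estimation of semilinear models. J Multivariate Anal 50:30–40

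Fan J, Jiang J (2005) Nonparametric inferences for additive models. J Amer Statist Assoc 100:890–907

Ferrere B, Gamboa F, Loubes JM (2026) Minimax additive regression under unknown dependent designs. arXiv:2609.39212

Horowitz J, Klemelä J, Mammen E (2006) Optimal estimation in additive regression models. Bernoulli 12:271–298

Hou Y, Li Z (2026) Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623

Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. Adv Neural Inf Process Syst 31

Mammen E, Linton O, Nielsen J (1999) The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann Statist 27:1443–1490

Mandal A (2019) An optimal test for the additive model with discrete or categorical predictors. arXiv:1906.06828

Opsomer JD, Ruppert D (1999) A root-n consistent backfitting estimator for semiparametric additive modeling. J Comput Graph Statist 8:715–732

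Robins J, Li L, Tchetgen Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2:335–421

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. Electron J Stat 3:1305–1321

Robins J, Li L, Mukherjee R, Tchetgen Tchetgen E, van der Vaart A (2017) Minimax estimation of a functional on a structured high-dimensional model. Ann Statist 45:1951–1987

Shen Y, Gao C, Witten D, Han F (2020) Optimal estimation of variance in nonparametric regression with random design. Ann Statist 48:3589–3618

Stone CJ (1985) Additive regression and other nonparametric models. Ann Statist 13:689–705

Stone CJ (1986) The dimensionality reduction principle for generalized additive models. Ann Statist 14:590–606

Wahl M (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088

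Yu K, Mammen E, Park BU (2011) Semi-parametric regression: efficiency gains from modeling the nonparametric part. Bernoulli 17:736–748

## Appendix B: Backfitting Estimators

**The backfitting operator.** View $v=(v_1,\dots,v_Q)$ as a function on $Q$ disjoint copies of $[0,1]^d$, with the Lebesgue inner product $\langle\cdot,\cdot\rangle$. Put $v^+(z)=\sum_qv_q(z_q)$. For a function $\zeta$ of one observation, define $\mathcal E[\zeta]$ by

$$
\langle v,\mathcal E[\zeta]\rangle=E[v^+(Z)\zeta]\quad\text{for all }v. \tag{B.1}
$$

Thus $f_\bullet=\mathcal E[1]$ is the vector of marginal densities. Put $a=\mathcal E[b]$. All operations on $a$ apply separately to its $K$ coordinates.

Let $(\mathcal Cv)_q=1\{q\ge2\}\int v_q$. By moving constants into $m_1$, we may assume $\mathcal Cm=0$. Define

$$
Av=\mathcal E[v^+]+\mathcal Cv=f_\bullet v+\mathcal Kv .
$$

The symmetric integral operator $\mathcal K$ has a kernel made of the pairwise densities and constants. The equation $Au=a$ is the population backfitting equation for $b(X)$.

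**The pilot.** Let $\eta=\min(\gamma,1)/(4Qd+4)$ and $N=\lceil1/\eta\rceil$. Split the sample into folds $0,1,\dots,N+1$, each of size $\lfloor n/(N+2)\rfloor$. The last fold defines $\mathbb P_*$. Replacing the expectation in (B.1) by the average over fold $j$ defines a signed measure $\hat{\mathcal E}_j[\zeta]$.

From fold 0, form a histogram of $Z$ with bin side of order $n^{-1/(2Qd+2)}$. Take a finite $1/n$-net, in sup norm, of the densities that satisfy (C2) and are at least $1/L$. Let $\tilde f$ be the element closest to the histogram. The bias bound for a histogram and Bernstein's inequality give

$$
\|\tilde f-f\|_\infty\le n^{-\eta} \tag{B.2}
$$

with probability tending to one uniformly. Define $\tilde A,\tilde f_\bullet,\tilde{\mathcal K}$ from $\tilde f$. The operator $\tilde A$ is invertible, as shown in the proof of Lemma 1. Put

$$
B=\tilde A^{-1},\qquad R=I-AB,\qquad g=1-f_\bullet/\tilde f_\bullet .
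$$

**The smoothers.** Let $\mathcal V_l^k$ consist of the functions that are polynomials of degree at most $k$ on each dyadic cube of side $2^{-l}$, with $\mathcal V_{-1}^k=\{0\}$. Let $\Pi_l^k$ be the orthogonal projection on $\mathcal V_l^k$, and put $\Delta_l^k=\Pi_l^k-\Pi_{l-1}^k$.

The kernel of $\Pi_l^k$ is $O(2^{ld})$ and vanishes unless both arguments lie in the same cube. So these operators act on measures and are uniformly bounded on $L^\infty$. Taylor's theorem gives

$$
\|\phi-\Pi_l^k\phi\|_\infty\le C2^{-l\alpha}\|\phi\|_{C^\alpha},\qquad \alpha\le k+1. \tag{B.3}
$$

Set $D=\lceil\max(s,\gamma)\rceil-1$ and $D_j=(N+j)D$. When $s,\gamma\le1$, all the smoothers below are bin smoothers. Finally, put $R_lv=Rv-(\Pi_{l-1}^Dg)v$.

**The tree of corrections.** A node $\nu$ of depth $j\le N$ has labels $h_1,\dots,h_j$, a level $l$ and a function $v_\nu$. There is one root, of depth 1, for each label $h\ge0$. It has level $h$ and function $\Delta_h^{D_1}a$.

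A node of depth $j-1<N$, with level $l$ and function $v$, has two kinds of children, each appending a label $h$:

- a *transfer* child for each $h\ge0$, with level $h$ and function $\Delta_h^{D_j}R_lv$;
- a *marginal* child for each $0\le h<l$, with level $l$ and function $(\Delta_h^Dg)v$.

In $L^2$, the roots sum to $a$ and the children of $v$ sum to $Rv$. The level of a node is one of its labels and is at least its last label. Define

$$
\sigma(\nu)=sl+\gamma\Big(\sum_ih_i-l\Big)+\beta\max_ih_i .
$$

A node is *retained* if $2^{\sigma}\le n^\kappa$ for it and for all its ancestors. The set $\mathcal T$ of retained nodes does not depend on the data.

**The estimator.** Let $\hat g_j=1-\hat{\mathcal E}_j[1]/\tilde f_\bullet$. Estimate a root by $\Delta_h^{D_1}\hat{\mathcal E}_1[b]$. If a node of depth $j-1$ and level $l$ has estimate $\hat v$, estimate its transfer and marginal children, respectively, by

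$$
\Delta_h^{D_j}\big\{\hat v-\mathcal CB\hat v-\hat{\mathcal E}_j[(B\hat v)^+]-(\Pi_{l-1}^D\hat g_j)\hat v\big\},
\qquad (\Delta_h^D\hat g_j)\hat v. \tag{B.4}
$$

Put $\hat u=B\sum_{\nu\in\mathcal T}\hat v_\nu$ and $u=B\sum_{\nu\in\mathcal T}v_\nu$. Each depth uses a new fold, so $E\hat v_\nu=v_\nu$ given the pilot.

## Appendix C: Proofs

### C.1 The upper bound

Throughout this subsection we condition on a pilot satisfying (B.2).

**Lemma 1.** *We have $|\mathcal T|\le C\log^Nn$ and*
$$|\langle m,a-Au\rangle|\le Cn^{-\kappa}\log^Nn .$$
*Every node other than a root satisfies $\|v_\nu\|_\infty\le Cn^{-\eta}$.*

*Proof.* Since $f\ge1/L$,

$$
\langle v,Av\rangle\ge L^{-1}\int(v^+)^2+\sum_{q\ge2}\Big(\int v_q\Big)^2\ge c\|v\|_2^2,
$$

and the same holds for $\tilde A$. Hence $A^{-1}$ and $B$ are bounded, positive and self-adjoint on $L^2$. Moreover,

$$
Bv=(v-\tilde{\mathcal K}Bv)/\tilde f_\bullet=v/\tilde f_\bullet-B\tilde{\mathcal K}(v/\tilde f_\bullet). \tag{C.1}
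$$

Both $\mathcal K$ and $\tilde{\mathcal K}$ map $L^2$ boundedly into $C^\gamma$. The first identity therefore shows that $B$ is bounded on $L^\infty$ and on $C^\gamma$.

By (B.2), $\|g\|_\infty$ and the $L^\infty$ operator norm of $R=(\tilde A-A)B$ are $O(n^{-\eta})$. Each step down the tree thus multiplies the sup norm by at most $Cn^{-\eta}$. This proves the last assertion.

The second identity in (C.1) gives $Rv=gv+Tv$, where

$$
Tv=\{\tilde{\mathcal K}-\mathcal K-(\tilde A-A)B\tilde{\mathcal K}\}(v/\tilde f_\bullet).
$$

We have $\|g\|_{C^\gamma}\le C$ and $\|Tv\|_{C^\gamma}\le C\|v\|_\infty$. If $v\perp\mathcal V_{l-1}^D$, then applying (B.3) to the kernels divided by $\tilde f_\bullet$ gives $\|Tv\|_\infty\le C2^{-\gamma l}\|v\|_\infty$.

By induction, a node of depth $j$ and level $l$ satisfies

$$
v_\nu\in\mathcal V_l^{D_j},\qquad v_\nu\perp\mathcal V_{l-1}^{(N+1-j)D}\supset\mathcal V_{l-1}^D. \tag{C.2}
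$$

This is immediate for roots and transfer children. A marginal step multiplies by an element of $\mathcal V_{l-1}^D$, which raises the degree and lowers the order of orthogonality by at most $D$.

Let $v$ belong to a node of depth $j-1$ and level $l$. Then $R_lv=(g-\Pi_{l-1}^Dg)v+Tv$ has sup norm at most $C2^{-\gamma l}\|v\|_\infty$. For $h>l$, it lies within $C2^{-\gamma h}\|v\|_\infty$ of

$$
(\Pi_{h-1}^Dg-\Pi_{l-1}^Dg)v+\Pi_{h-1}^DTv\in\mathcal V_{h-1}^{D_j},
$$

which is annihilated by $\Delta_h^{D_j}$. So a transfer step multiplies the sup norm by at most

$$
C2^{-\gamma\max(l,h)}\le C2^{-\gamma l-\beta(h-l)_+}.
$$

A marginal step multiplies it by at most $C2^{-\gamma h}$, and a root has norm at most $C2^{-\beta h}$. Induction gives $\|v_\nu\|_\infty\le C2^{sl-\sigma(\nu)}$. With (C.2) and (B.3), it follows that

$$
|\langle m,v_\nu\rangle|\le C2^{-\sigma(\nu)}.
$$

A node with last label $h$ has $\sigma\ge sh$. Hence there are $O(\log^jn)$ retained nodes of depth $j$.

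Finally, consider $a-Au=a-\sum_{\mathcal T}v_\nu+\sum_{\mathcal T}Rv_\nu$. After cancellation, what remains is the discarded roots, the discarded children of retained nodes, and the terms $Rv_\nu$ for retained nodes of depth $N$. Each term of the last kind has sup norm $O(n^{-N\eta})=O(n^{-1})$. The discarded roots, or the discarded children of any one retained node, contribute at most

$$
C\sum_{h\ge0}\min(n^{-\kappa},2^{-sh})\le Cn^{-\kappa}\log n
$$

to the inner product with $m$. Summing proves the lemma. ∎

**Lemma 2.** *Every retained node satisfies*
$$\Gamma_\nu:=\prod_j\max(1,2^{dh_j}/n)\le n^{1-2\kappa}.$$

*Proof.* Put $x_j=dh_j/\log_2n$, and let $S_j$ and $M_j$ be the partial sums and partial maxima. Retention means

$$
(s-\gamma)y_j+\gamma S_j+\beta M_j\le\kappa d\quad\text{for all }j, \tag{C.3}
$$

where the rescaled level $y_j$ lies in $[x_j,M_j]$.

If no $x_j$ exceeds 1, there is nothing to prove. Otherwise keep only the terms exceeding 1 and relabel them $x_1,\dots,x_J$. Now let $S_j$ denote their partial sums and $M$ their maximum. It suffices to show that

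$$
S_J\le\kappa d\,\Lambda_{r,t}/\omega_r\quad\text{for some }r,t\text{ with }r+t=J, \tag{C.4}
$$

since $\kappa\le\kappa_{r,t}$ then gives $S_J-J\le1-2\kappa$.

*Case $\gamma>s$.* The last constraint in (C.3) implies $\gamma S_J+(s+\beta-\gamma)M\le\kappa d$. If $s+\beta\ge\gamma$, use $M\ge S_J/J$ to get (C.4) with $r=J$. Otherwise use $M\le S_J$ to get it with $r=1$.

*Case $\gamma\le s$.* For every $j$ we have

$$
(s-\gamma)x_j+\gamma S_j+\beta M\le\kappa d .
$$

From the first index where $M$ is attained onwards, this follows from (C.3). At earlier indices the left side is no larger than at that index. In particular $M\le\kappa d/\omega_1$, and

$$
S_j\le\lambda S_{j-1}+(\kappa d-\beta M)/s. \tag{C.5}
$$

If $M\le\kappa d/\omega_J$, then (C.4) holds with $r=J$. Otherwise choose $i<J$ with $\kappa d/\omega_{i+1}\le M\le\kappa d/\omega_i$. Iterating (C.5) from $S_i\le iM$ gives

$$
S_J\le F(M):=\lambda^{J-i}iM+\frac{\kappa d-\beta M}{s}\sum_{k=0}^{J-i-1}\lambda^k .
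$$

As $F$ is affine, $F(M)\le F(\kappa d/\omega_r)$ for $r=i$ or $r=i+1$. The sequence

$$
x_j^{(r)}=\lambda^{(j-r)_+}\kappa d/\omega_r \tag{C.6}
$$

is constant for $j\le r$. It satisfies (C.5), with $M=\kappa d/\omega_r$, with equality for $j\ge r$. Hence $F(\kappa d/\omega_r)=\sum_{j\le J}x_j^{(r)}$, which is the bound in (C.4). ∎

**Lemma 3.** *For every node and every bounded deterministic $\phi$,*

$$
E\|\hat v_\nu\|_2^2\le C\Gamma_\nu,\qquad \operatorname{Var}\langle\phi,\hat v_\nu\rangle\le C\Gamma_\nu\|\phi\|_\infty^2/n .
$$

*Proof.* A step in (B.4) with label $h$ is a random linear map $\hat U$, independent of its argument. Its mean $U$ is bounded on $L^2$. The adjoint $U^*$ is bounded on $L^\infty$, because $A$, $B$ and the projections are self-adjoint and bounded on $L^\infty$. We claim that for fixed $v$,

$$
E\|(\hat U-U)v\|_2^2\le\frac{C2^{dh}}n\|v\|_2^2,\qquad
\operatorname{Var}\langle\phi,\hat Uv\rangle\le\frac Cn\|\phi\|_\infty^2\|v\|_2^2. \tag{C.7}
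$$

For a marginal step, $\Delta_h^D\hat g_j$ has pointwise variance $O(2^{dh}/n)$. Also, $\langle\phi,(\hat U-U)v\rangle$ is the centred fold average of $-\{\Delta_h^D(\phi v)/\tilde f_\bullet\}^+$. These two facts give (C.7).

For a transfer step, put $\psi=\Delta_h^{D_j}\phi$. Then $\langle\phi,(\hat U-U)v\rangle$ is the centred fold average of

$$
-\psi^+(Bv)^++\{\Pi_{l-1}^D(\psi v)/\tilde f_\bullet\}^+ .
$$

Its variance is at most $Cn^{-1}\big[E\{\psi^+(Bv)^+\}^2+\|\psi v\|_2^2\big]$, which gives the second bound. For the first, sum over an orthonormal basis of the range of $\Delta_h^{D_j}$, whose squares sum to $O(2^{dh})$ pointwise. The same calculation, with $b$ in place of $(Bv)^+$ and without the second term, proves the lemma for roots.

For the estimate $\hat v$ of the parent node, conditioning and (C.7) give

$$
E\|\hat U\hat v\|_2^2\le C(1+2^{dh}/n)E\|\hat v\|_2^2,
$$
$$
\operatorname{Var}\langle\phi,\hat U\hat v\rangle\le Cn^{-1}\|\phi\|_\infty^2E\|\hat v\|_2^2+\operatorname{Var}\langle U^*\phi,\hat v\rangle .
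$$

Induction on the depth, which is at most $N$, completes the proof. ∎

*Proof of Theorem 1.* Put $w=b-u^+$, and suppose $E(\zeta^2\mid X,Z)\le C$. Then $\mathbb P_*[\hat w\zeta]$ has mean $E[w\zeta]$. By Lemmas 1–3, each of its coordinates has variance at most

$$
\frac Cn\big(1+E\|\hat u\|_2^2\big)+\operatorname{Var}\Big\langle B\mathcal E[\zeta],\sum_{\mathcal T}\hat v_\nu\Big\rangle\le Cn^{-2\kappa}\log^{2N}n .
$$

For $\zeta=m^++\epsilon$, the mean is $\langle m,a-Au\rangle$, because $\mathcal Cm=0$. Lemma 1 therefore yields

$$
\mathbb P_*[\hat w(Y-\theta^Tb)]=O_P(n^{-\kappa}\log^Nn).
$$

Taking $\zeta$ to be a coordinate of $b$ gives $\mathbb P_*[\hat wb^T]=E[wb^T]+o_P(1)$. It remains to bound the inverse of $E[wb^T]$.

Fix a unit vector $\mathbf e\in\mathbb R^K$ and write $a_*=\mathbf e^Ta=a_0+a_1$. Here $a_0=\Pi_{l_0}^{D_1}a_*$ is the sum of the retained roots, and $l_0=\lfloor\kappa\log_2n/(s+\beta)\rfloor\to\infty$. By Lemma 1, $\mathbf e^Tu=Ba_0+o(1)$ in sup norm.

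By (C.1), $Ba_0$ is $a_0/\tilde f_\bullet$ plus a function bounded in $C^\gamma$. Replace that function and $1/\tilde f_\bullet$ by constants on each cube of level $l_0$. This changes $Ba_0$ by $o(1)$ and gives an element of $\mathcal V_{l_0}^{D_1}$. Thus $\langle Ba_0,a_1\rangle=o(1)$. Since $B$ is positive,

$$
\langle Ba_0,a_*\rangle\le\langle Ba_*,a_*\rangle+o(1)=\langle A^{-1}a_*,a_*\rangle+o(1).
$$

With $v=A^{-1}a_*$, we have

$$
\langle v,a_*\rangle=2\langle v,a_*\rangle-\langle v,Av\rangle\le2E[v^+\mathbf e^Tb]-E(v^+)^2\le E\{E(\mathbf e^Tb\mid Z)^2\}.
$$

Consequently, by (C1),

$$
\mathbf e^TE[wb^T]\mathbf e\ge E\operatorname{Var}(\mathbf e^Tb\mid Z)-o(1)\ge c .
$$

All bounds are uniform over $\mathcal P$ and $\mathbf e$. Hence $\hat\theta-\theta=O_P(n^{-\kappa}\log^Nn)$ uniformly, and the theorem follows. ∎

### C.2 The lower bound

If $\kappa=1/2$, Theorem 2 follows by comparing two normal linear models with a uniform design and $m=0$. Assume from now on that $\kappa<1/2$.

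**Scales.** Choose $(r,t)$ with $\kappa_{r,t}=\kappa$ and with $J=r+t$ minimal. Let $x_j=x_j^{(r)}$ be as in (C.6). Then

$$
\sum_{j=1}^J(x_j-1)=1-2\kappa,\qquad x_1\ge\dots\ge x_J>1. \tag{C.8}
$$

The equality restates $\kappa=\kappa_{r,t}$, and it gives $x_J>1$ when $t=0$. If $t\ge1$ and $x_J\le1$, dropping the last term would give $\kappa_{r,t-1}\le\kappa$, contrary to minimality. In particular, $t=0$ when $\lambda=0$. The sequence satisfies (3.2), with equality for $j\ge r$.

Let $\ell_j=n^{-x_j/d}$ and $\tau=(\log n)^{-C_0}$, where $C_0\ge1$ is chosen in Lemma 4. Put

$$
\rho_1=\tau\ell_1^\beta,\qquad \rho_j=\tau\ell_{j-1}^\gamma\quad(2\le j\le J),\qquad \rho_{J+1}=\tau\ell_J^s .
$$

By (3.2),

$$
\vartheta:=\prod_{j=1}^{J+1}\rho_j=\tau^{J+1}n^{-\kappa},\qquad \prod_{i>j}\rho_i\le\tau\ell_j^s\quad(1\le j\le J). \tag{C.9}
$$

**A moving average.** Let $e_0$ be a uniform random sign and $e_1,\dots,e_{J+1}$ be standard normal, all independent. For $\varrho$ in the box $\prod_j[-\rho_j,\rho_j]$, put

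$$
\xi_0=e_0,\qquad \xi_j=e_j+\varrho_je_{j-1}\quad(1\le j\le J+1).
$$

Let $\mu_j$ be the law of $\xi_j$ at $\varrho=\rho$, and let $W_\varrho$ be the density of $(\xi_0,\dots,\xi_{J+1})$ with respect to $\bigotimes_j\mu_j$. Write $W_+=W_\rho$, and let $W_-$ be obtained by reversing the sign of $\rho_{J+1}$. Let $V$ be their common marginal density for $(\xi_1,\dots,\xi_J)$.

The variables $(\xi_i)_{i<j}$ and $(\xi_i)_{i>j}$ are independent for every $j$. This gives the following rule.

**(R)** *Integrating $W_+$ over some coordinates against the $\mu_j$ leaves the product of the marginal densities of the maximal runs of consecutive remaining indices. A run of length one contributes the factor 1.*

Up to the reference densities, $W_\varrho$ is a product of normal densities evaluated at the $e_j$, and the $e_j$ are linear in $\xi$. Uniformly on the box, we therefore have

$$
|\log W_\varrho|\le C\tau(1+|\xi|^2),\qquad |\partial_\varrho^\alpha\log W_\varrho|\le C_\alpha(1+|\xi|^2). \tag{C.10}
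$$

**Random fields.** Take a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\psi^2(\cdot-k)=1$. Let $q(j)=1$ for odd $j$ and $q(j)=2$ for even $j$. For $1\le j\le J$, define

$$
\xi_j(z)=\Psi_j\Big(\sum_kG_{jk}\,\psi(z_{q(j)}/\ell_j-k)\Big).
$$

Here the $G_{jk}$ are independent standard normal variables, and $\Psi_j$ is the increasing odd map that carries $N(0,1)$ to $\mu_j$.

The fields are independent, and each has the same law as its negative. Field $j$ has marginal law $\mu_j$ at every point. Its values on two sets are independent whenever their $z_{q(j)}$ coordinates are at sup distance at least $2\ell_j$.

Choose a coordinate vector $\mathbf e_k\notin\Theta_0$ and identify $\xi_0$ with $2b_k(X)-1$. Given the fields, let $(\xi_0,Z,Y)$ have density

$$
\mathcal N^{-1}W_\pm(\xi_0,\xi_1(z),\dots,\xi_J(z),y),\qquad \mathcal N=\int V(\xi(z))\,dz, \tag{C.11}
$$

with respect to $\mu_0\otimes dz\otimes\mu_{J+1}$. Draw $X$ uniformly from the values compatible with $\xi_0$. This draw carries no information about the sign $\pm$, so we ignore it when comparing laws.

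Inverting the moving average shows that

$$
Y=\pm\Big\{(-1)^J\vartheta\,\xi_0+\sum_{j=1}^J(-1)^{J-j}\Big(\prod_{i>j}\rho_i\Big)\xi_j(Z)\Big\}+\epsilon, \tag{C.12}
$$

where $\epsilon$ is standard normal and independent of $(X,Z)$. This is model (1.1) with $\theta=\pm2(-1)^J\vartheta\,\mathbf e_k$.

**Lemma 4.** *For $C_0$ large enough, there is an event $\mathcal A$ for the fields, of probability tending to one, on which both laws (C.11) lie in $\mathcal P$, $f\le2$, and $\mathcal N^n=1+o(1)$ uniformly.*

*Proof.* With probability tending to one, all the polynomially many relevant $|G_{jk}|$ are at most $\log n$. Then $|\xi_j|\le C\log n$, and the derivatives of $\xi_j$ of order $i\le D+1$ are $O(\ell_j^{-i}\log^Cn)$.

This is clear for $j\ge2$, where $\Psi_j$ is linear. For $j=1$ it follows by differentiating

$$
\Psi_1'(y)=\frac{\exp\{(\Psi_1(y)^2-y^2+\rho_1^2)/2\}}{\cosh(\rho_1\Psi_1(y))}
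$$

and using $|\Psi_1(y)-y|\le\rho_1\le1/\log n$. The powers of $\log n$ in this proof do not depend on $C_0$.

We use the following fact for $\alpha\in\{s,\beta,\gamma\}$. Suppose that, for each $j$, $\partial_jF$ and its derivatives up to order $D+1$ are $O(\tau\ell_j^\alpha\log^Cn)$ on the cube $|\xi_j|\le C\log n$. Then

$$
\|F(\xi(\cdot))-F(0)\|_{C^\alpha}=O(\tau\log^{C'}n)=o(1) \tag{C.13}
$$

for large $C_0$. To see this, write

$$
F(\xi)-F(0)=\sum_j\int_0^{\xi_j}\partial_jF(0,\dots,0,y,\xi_{j+1},\dots,\xi_J)\,dy .
$$

The $j$th term involves only fields of scale at least $\ell_j$. Its derivatives of order $i$ in $z$ are therefore $O(\tau\ell_j^{\alpha-i}\log^{C'}n)$. Treating distances below and above $\ell_j$ separately gives (C.13).

Condition (C3) follows from (C.9), (C.12) and (C.13).

For the design, put $\tilde e_1=\xi_1$ and $\tilde e_j=\xi_j-\rho_j\tilde e_{j-1}$, so that $e_j=\tilde e_j+(-1)^j\rho_1\cdots\rho_j\xi_0$. The density of $(\xi_0,\dots,\xi_J)$ with respect to $\bigotimes\mu_j$ is then proportional to

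$$
\exp\{\xi_0(\rho_1\xi_1+U)+H\}/\cosh(\rho_1\xi_1),
$$

where

$$
U=-\sum_{j=2}^J(-1)^j\rho_1\cdots\rho_j\,\tilde e_j,\qquad
H=\frac12\sum_{j=2}^J\Big(\frac{\xi_j^2}{1+\rho_j^2}-\tilde e_j^2\Big).
$$

Every coefficient of the linear form $U$ is $O(\tau\ell_1^\gamma)$. In $H$, each term containing $\xi_j$ carries a factor $\rho_j$ with $j\ge2$, or a factor $\rho_{j+1}$ with $j<J$. Both factors are at most $\tau\ell_j^\gamma$. Now

$$
\log V=\text{const}+H+\int_0^U\tanh(\rho_1\xi_1+y)\,dy,\qquad
E(\xi_0\mid Z)=\tanh(\rho_1\xi_1+U).
$$

By (C.13), $f(\cdot)=1+o(1)$ in $C^\gamma$ and $E(\xi_0\mid Z=\cdot)=o(1)$ in $C^\beta$. So $f(x,\cdot)$ is within $o(1)$ in $C^\beta$ of a constant in $[1/(2|\mathcal X|),1/2]$. This gives (C1) and (C2).

By (R), integrating $V$ over all its odd coordinates, or over all its even coordinates, gives 1. Hence $V(\xi(z))-1$ and $V(\xi(z'))-1$ are orthogonal unless $|z_q-z_q'|_\infty<2\ell_J$ for both $q=1$ and $q=2$. By (C.10) and (C.8),

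$$
E(\mathcal N-1)^2\le C\ell_J^{2d}=o(n^{-2}).
$$

Chebyshev's inequality completes the proof. ∎

**Proximity graphs.** Given the covariates, let $\mathcal G_j$ be the multigraph on the observations that joins distinct $i,i'$ by an edge of colour $q\in\{1,2\}$ when $|z_{qi}-z_{qi'}|_\infty<2\ell_j$. Then $\mathcal G_1\subset\dots\subset\mathcal G_J$. Fields $1,\dots,j$ are independent across the components of $\mathcal G_j$.

Fix an integer $r_0>1/(x_J-1)$. Let $\mathcal F$ be the event that every component of $\mathcal G_J$ has at most $r_0$ vertices and no cycle uses both colours. A double edge counts as a cycle.

If $f\le2$, the expected number of trees with $r_0+1$ vertices is $O(n^{1+r_0(1-x_J)})$. In a cycle that uses both colours, the edges of each colour form a forest. The expected number of such cycles of length $i\le r_0$ is therefore $O(n^{i(1-x_J)})$. Hence $\Pr(\mathcal F)\to1$ uniformly over such $f$.

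Call $i\in I$ *free* in a set $I$ if, for some colour, it has no neighbour of that colour in $I$ within $\mathcal G_J$. Its field values of the corresponding parity are then independent of all other field values on $I$.

On $\mathcal F$, every set $I$ with $|I|\ge2$ has two free members. Indeed, the graph induced on $I$ has two vertices that are not cut vertices. If such a vertex had edges of both colours, it would lie on a cycle using both colours.

Write $\xi_{ij}$ for the value of $\xi_j$ at observation $i$, with $\xi_{i,J+1}=y_i$. Define

$$
\mathcal L_I(\varrho)=E\prod_{i\in I}W_\varrho(\xi_{i0},\dots,\xi_{i,J+1}),
$$

where the expectation is over the unconditioned fields. Let $\mathcal L_I^\pm$ correspond to $W_\pm$.

On $\mathcal F$, the $\mathcal L_I^\pm$ are probability densities for $(\xi_{i0},y_i)_{i\in I}$. Their integral is $E\prod_{i\in I}V(\xi(z_i))$, and removing free observations one at a time by (R) shows that this equals 1.

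The next lemma says that a small set of observations cannot connect the two ends of the moving average.

**Lemma 5.** *Suppose $\mathcal F$ holds, $0\le j_1<j_2\le J+1$, and $|I|\le j_2-j_1-1$. Average $\prod_{i\in I}W_+(\xi_{i0},\dots,\xi_{i,J+1})$ over the fields with $j_1<j<j_2$. The result is a function of $(\xi_{ij})_{j\le j_1}$ times a function of $(\xi_{ij})_{j\ge j_2}$.*

*Proof.* We use induction on $|I|$. The empty case is trivial, and the case $|I|=1$ follows from (R).

If $|I|\ge2$, choose two free members. For each of them, integrate out its field values of the free parity with $j_1<j<j_2$. At least one such index exists, because $j_2-j_1\ge3$. By (R), each of the two factors becomes a function of the coordinates $j\le j_1+1$ times a function of the coordinates $j\ge j_2-1$.

These factors no longer involve the fields with $j_1+1<j<j_2-1$. Average over those fields, and apply the induction hypothesis to the other $|I|-2$ observations with the pair $(j_1+1,j_2-1)$. The whole product now separates between $j\le j_1+1$ and $j\ge j_2-1$. Finally, average over fields $j_1+1$ and $j_2-1$, which are distinct and independent. ∎

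Call a component $I$ of $\mathcal G_J$ *active* if, for every $1\le j\le J$, it contains a component of $\mathcal G_j$ with more than $j$ vertices.

**Lemma 6.** *On $\mathcal F$, an inactive component satisfies $\mathcal L_I^+=\mathcal L_I^-$. For every component, the squared Hellinger distance between $\mathcal L_I^+$ and $\mathcal L_I^-$ is at most $C\vartheta^2$.*

*Proof.* If $I$ is inactive, choose $j$ such that all components of $\mathcal G_j$ in $I$ have at most $j$ vertices. Apply Lemma 5 to each of them with $(j_1,j_2)=(0,j+1)$, and then average over the remaining fields. This shows that $(\xi_{i0})_{i\in I}$ and $(y_i)_{i\in I}$ are independent under $\mathcal L_I^+$.

Reversing all signs preserves $W_+$ and the law of the fields. So $(y_i)_{i\in I}$ has a symmetric law. Since $\mathcal L_I^-$ is obtained from $\mathcal L_I^+$ by reversing the signs of the $y_i$, the two densities agree.

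For the second claim, reverse the sign of field $j$, where $1\le j\le J$. This shows that $\mathcal L_I(\varrho)$ is unchanged when $\varrho_j$ and $\varrho_{j+1}$ both change sign. At a corner of the box, $\mathcal L_I$ therefore equals $\mathcal L_I^+$ or $\mathcal L_I^-$ according to the product of the signs.

Put $\partial=\partial_{\varrho_1}\cdots\partial_{\varrho_{J+1}}$. The fundamental theorem of calculus gives

$$
\mathcal L_I^+-\mathcal L_I^-=2^{-J}\int_{\rm box}\partial\mathcal L_I(\varrho)\,d\varrho .
$$

By the Cauchy–Schwarz inequality,

$$
\int\frac{\{\partial\mathcal L_I(\varrho)\}^2}{\mathcal L_I^+}\le\int E\,\frac{\{\partial\prod_{i\in I}W_\varrho\}^2}{\prod_{i\in I}W_+}\le C,
$$

where the integrals are against $(\mu_0\otimes\mu_{J+1})^{\otimes I}$. The last bound follows from (C.10) and Hölder's inequality, since $|I|\le r_0$, $\tau\to0$ and the $\mu_j$ are uniformly sub-Gaussian. The same bounds justify differentiation under the expectation.

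The box has volume $2^{J+1}\vartheta$. Hence $\int(\mathcal L_I^+-\mathcal L_I^-)^2/\mathcal L_I^+\le C\vartheta^2$, and this integral dominates the squared Hellinger distance. ∎

*Proof of Theorem 2.* Let $\mathbb M_\pm$ be the law of $n$ observations from (C.11), averaged over the fields conditioned on $\mathcal A$. Let $\bar{\mathbb M}_\pm$ be the measure with density $1_{\mathcal F}\prod_I\mathcal L_I^\pm$, the product being over the components of $\mathcal G_J$. Its mass is at most one.

Lemma 4 gives $\mathbb M_\pm\le(1+o(1))\bar{\mathbb M}_\pm$ on $\mathcal F$, and $\mathbb M_\pm(\mathcal F)\to1$. Therefore $\|\mathbb M_\pm-\bar{\mathbb M}_\pm\|_1\to0$.

We next count active components under uniform covariates. In an active component $I$, take a spanning forest of $\mathcal G_1$, extend it to a spanning forest of $\mathcal G_2$, and continue up to $\mathcal G_J$. The $j$th forest has at least $j$ edges. Thus $I$ has a spanning tree whose edges can be ordered so that the $j$th belongs to $\mathcal G_j$ for every $j\le J$.

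There are boundedly many coloured, ordered trees on at most $r_0$ vertices. By (C.8), the expected number of active components on $\mathcal F$ is at most

$$
C\sum_{i=J+1}^{r_0}n^i\,\ell_J^{d(i-1-J)}\prod_{j=1}^J\ell_j^d\le Cn\prod_{j=1}^Jn^{1-x_j}=Cn^{2\kappa}.
$$

Squared Hellinger distance is subadditive over products. Applying Lemma 6 for fixed covariates and then integrating gives

$$
\|\bar{\mathbb M}_+-\bar{\mathbb M}_-\|_1^2\le C\vartheta^2n^{2\kappa}=C\tau^{2J+2}\to0 .
$$

Hence $\|\mathbb M_+-\mathbb M_-\|_1\to0$.

Finally, add $2(-1)^J\vartheta\,b_k(X_i)$ to every response under both mixtures. This bijection preserves total variation distance and membership in $\mathcal P$. One mixture now has $\theta=0$. The other has

$$
\operatorname{dist}(\theta,\Theta_0)=4\vartheta\operatorname{dist}(\mathbf e_k,\Theta_0)\ge cn^{-\kappa}(\log n)^{-C_0(J+1)}.
$$

The two error probabilities of any test, averaged under these mixtures, sum to at least $1-o(1)$. ∎

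### C.3 The corollaries

*Proof of Corollary 1.* For any $k>0$, the inequality $\kappa_{r,t}\ge k$ is equivalent to

$$
\sum_{j=1}^{r+t}\big(\lambda^{(j-r)_+}kd/\omega_r-1\big)\le1-2k. \tag{C.14}
$$

If $\omega\ge d/2$ and $k=1/2$, every summand is nonpositive, so $\kappa=1/2$.

If $\omega<d/2$, take $k=\kappa_{1,0}=2\omega/(2\omega+d)<1/2$. Put $x=kd/\omega=2d/(2\omega+d)$, so that $1-2k=x-1$. For $(r,t)=(1,1)$ and $(2,0)$, condition (C.14) becomes

$$
\lambda x\le1,\qquad \gamma\ge\omega\,\frac{x-1}{x+1},
$$

respectively. Together these are equivalent to $\gamma\ge\gamma^*$.

Conversely, suppose both hold. The first makes every summand with $j>r$ nonpositive, so it suffices to consider $t=0$. The function $r\mapsto rx\omega/\omega_r-r$ is concave if $\gamma\le\omega$ and decreasing otherwise. Its value at 2 is at most its value $x-1$ at 1. So (C.14) holds for all $r$.

The oracle subtracts the known components and uses the close-pair method of Robins et al. (2008). It regresses response differences on differences of $b(X)$, over pairs whose values of $Z_1$ share a bin of side $\ell$. Normalize the sums by $n^2\ell^d$. The mean Gram matrix is bounded below by (C1). The estimating equation has bias $O(\ell^{s+\beta})$ when $s,\beta\le1$. By Hoeffding's decomposition, both have variance $O(n^{-1}+n^{-2}\ell^{-d})$. Taking $\ell\asymp n^{-2/(2\omega+d)}$ gives the rate $n^{-2\omega/(2\omega+d)}$ for every $\gamma$. Theorem 2 now gives the last assertion. ∎

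*Proof of Corollary 2.* Let $\beta=0$, $\gamma<s$ and $J=r+t$. The sequence (C.6) satisfies (C.5). Iterating from $S_0=0$ gives

$$
\Lambda_{r,t}/\omega_r\le\Lambda_{1,J-1}/s=(1-\lambda^J)/\gamma .
$$

So $r=1$ is optimal for each $J$, which proves (1.2).

For general $\beta$ and $s<d/2$, we have

$$
\kappa_{r,t}\ge\frac{(J+1)s}{2s+dJ}>\frac sd .
$$

For fixed $(r,t)$, the left side tends to the middle expression as $\beta\le\gamma\to0$. The middle expression decreases to $s/d$ as $J\to\infty$. Hence $\kappa\to s/d$, and every minimizing $J$ tends to infinity. ∎
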